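\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Atruthful}{\A^{\mathrm{truthful}}}
\newcommand{\SSCE}{\mathsf{SSCE}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Bern}{\mathsf{Bernoulli}}
\newcommand{\pstar}{p^{\star}}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}

\title{Truthfulness of Subsampled Smooth Calibration: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the \emph{truthfulness} of the Subsampled Smooth Calibration Error (SSCE) in sequential prediction. Haghtalab, Qiao, Yang and Zhao proved that this measure is complete and sound, and that reporting the true conditional probabilities minimizes its expectation up to a constant factor. Their proof uses chaining, Freedman's inequality on doubling epochs, the Berry--Esseen theorem, and two backward inductions.

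We give a short, self-contained proof of the full theorem that needs none of these and yields the explicit factor $42$. The proof charges the penalty of the truthful forecaster directly to the mistakes of any competing forecaster, through a single potential function.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A forecaster of binary events is \emph{calibrated} if the probabilities it announces match the frequencies that are later observed~\cite{FV98}. A \emph{calibration measure} turns the mismatch into a penalty. Many standard measures can be gamed: a forecaster who knows the distribution of the outcomes does much better by misreporting, so as to cancel its earlier bad luck. Haghtalab, Qiao, Yang and Zhao~\cite{HQYZ24} call a measure \emph{truthful} if little can be gained in this way. They introduced the \emph{Subsampled Smooth Calibration Error (SSCE)}, which is the smooth calibration error~\cite{KF08} averaged over all subsets of the time steps. Their main theorem says that misreporting lowers the expected SSCE by at most a constant factor.

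The measure takes one line to define, but its analysis fills two long sections and two appendices. We ask \emph{whether the theorem has a proof as elementary as its statement}, and we give one.

\begin{theorem}[Main Theorem; Theorem 1.2 of \cite{HQYZ24} with an explicit constant]\label{thm:main}
The SSCE is complete, sound, and $(42,0)$-truthful.
\end{theorem}

As in the original, the theorem covers every horizon $T$ and every joint distribution of the outcomes, with no additive loss. Fix any forecaster, which we call the \emph{competitor}. Let $N_T$ be its number of \emph{mistakes}, meaning steps on which its prediction is at distance at least $1/2$ from the outcome. The proof of truthfulness has two parts.

\paragraph{Part I: The truthful forecaster pays at most $6\,\E[\sqrt{N_T}]$.} This is Theorem~\ref{thm:upper}, and it accounts for most of the simplification. The original proof compares each forecaster with the realized variance of the outcomes, and each comparison needs its own decomposition of time. We compare the two forecasters with each other, one step at a time.

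\paragraph{Part II: The competitor pays at least $\E[\sqrt{N_T}]/7$.} This is Theorem~\ref{thm:lower}. Up to the constant it is Lemma~6.2 of~\cite{HQYZ24}, and we reprove it by computing a fourth moment.

\medskip
Table~\ref{table:comparison} compares the two proofs. Ours is contained in Sections~\ref{sec:upper}--\ref{sec:main}. It relies only on the inequalities of Jensen and H\"older and on the fundamental theorem of calculus for Lipschitz functions.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{3.7cm}|p{7cm}|p{3.9cm}|}
\hline
Step & Proof of \cite{HQYZ24} & This proof \\ \hline\hline
Supremum over Lipschitz functions & Piecewise-constant coverings and chaining & Write $f$ as the integral of $f'$ \\ \hline
Martingale versus number of mistakes & Martingale to variance: doubling epochs and Freedman's inequality. Variance to mistakes: blocks, epochs and two backward inductions & One potential function (Lemma~\ref{lemma:potential}) \\ \hline
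Number of mistakes versus SSCE & Berry--Esseen theorem and case analysis & Fourth moment \\ \hline
\end{tabular}
\caption{The ingredients of the two proofs of truthfulness.}
\label{table:comparison}
\end{table}

\subsection{Related Work}

\paragraph{Truthful calibration measures.} The closest work is~\cite{HQYZ24}, which contains the only earlier proof of the theorem that we know of. From it we take the count $N_T$, the observation~\eqref{eq:q} that the probability of a mistake is at least the conditional variance of the outcome, and the test functions for the lower bound and for soundness. Qiao and Zhao~\cite{QZ25} apply subsampling to a decision-theoretic measure, again with an analysis based on realized variance. Hartline, Hu and Wu~\cite{HHW25} construct an exactly truthful measure in the batch setting. Gokul, Hartline, Hu, Ullman and Wu~\cite{GHHUW26} show that in the sequential setting exact truthfulness is incompatible with completeness and soundness. They also attain a factor $1+o(1)$ with a different measure, which subtracts a threshold from a calibration error and adds a small squared loss. These constructions do not bound the truthfulness of the SSCE itself.

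\paragraph{Threshold decompositions.} Writing a Lipschitz function as a mixture of threshold functions is standard. In calibration, \cite{HHW25} use it to bound the smooth calibration error by a two-bin error with a uniformly random boundary. Our inequality~\eqref{eq:threshold} is a variant of their bound.

\paragraph{Moment inequalities.} Up to its constant, Lemma~\ref{lemma:potential} can also be deduced from Davis's inequality~\cite{Dav70} together with L\'epingle's inequality for predictable projections~\cite{Lep78,DS95}. We use neither, because binary outcomes allow a direct proof in a few lines. Proving such inequalities with a potential function is Burkholder's method; see~\cite{Bur02,Ose05}. In particular, our potential resembles the leading terms of a function used by Beiglb\"ock and Siorpaes~\cite{BS15}. The moment computation in Section~\ref{sec:lower} is the classical proof of Khintchine's inequality in $L^1$, which goes back to Littlewood~\cite{Lit30}.

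\section{Preliminaries}\label{sec:preliminaries}

The definitions below are those of~\cite{HQYZ24}, specialized to the SSCE.

\paragraph{Sequential prediction.} Outcomes $x\in\{0,1\}^T$ are drawn from a distribution $\D$ and revealed one at a time. A forecaster $\A$ maps each history $x_{1:(t-1)}$ to a prediction $p_t\in[0,1]$. The \emph{truthful forecaster} $\Atruthful(\D)$ predicts
\[
\pstar_t := \Pr\left[x_t=1 \mid x_{1:(t-1)}\right].
\]
Histories of probability zero play no role. We write $\E_t$ for expectation conditional on $x_{1:(t-1)}$.

\paragraph{The calibration measure.} Let $\F$ be the set of $1$-Lipschitz functions $f:[0,1]\to[-1,1]$.

\begin{definition}[SSCE]\label{def:SSCE}
For $x\in\{0,1\}^T$ and $p\in[0,1]^T$, and with $y$ uniform on $\{0,1\}^T$,
\[
\SSCE(x,p) := \E_y\left[\sup_{f\in\F}\sum_{t=1}^T y_t\, f(p_t)\,(x_t-p_t)\right].
\]
\end{definition}

\begin{definition}[Completeness and soundness]\label{def:complete-sound}
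Let $\vec 1$ be the all-ones vector, and let $\D_\alpha$ be the law of $T$ independent $\Bern(\alpha)$ outcomes.
\begin{itemize}
\item Completeness means that $\SSCE(x,x)=0$ for all $x$, and that $\E_{x\sim\D_\alpha}[\SSCE(x,\alpha\vec 1)]=o(T)$ for each fixed $\alpha\in[0,1]$.
\item Soundness means that $\SSCE(x,\vec 1-x)=\Omega(T)$ for all $x$, and that $\E_{x\sim\D_\alpha}[\SSCE(x,\beta\vec 1)]=\Omega_{\alpha,\beta}(T)$ for all distinct $\alpha,\beta\in[0,1]$.
\end{itemize}
\end{definition}

\paragraph{Truthfulness.} Put $\err(\D,\A):=\E_{x\sim\D}[\SSCE(x,p)]$, where $p$ is the sequence predicted by $\A$, and put $\OPT(\D):=\inf_{\A}\err(\D,\A)$. A randomized forecaster is a mixture of deterministic ones, so allowing it does not change the infimum.

\begin{definition}[Truthfulness]\label{def:truthful}
The SSCE is $(c,0)$-truthful if $\err(\D,\Atruthful(\D))\le c\cdot\OPT(\D)$ for every $T$ and every distribution $\D$ on $\{0,1\}^T$.
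\end{definition}

\paragraph{Mistakes.} For outcomes $x$ and predictions $p$, the number of mistakes up to time $t$ is
\[
N_t := \sum_{s=1}^t \ind{|x_s-p_s|\ge 1/2}.
\]
Throughout, $N_t$ refers to the predictions $p$ of the competitor $\A$, even in statements about $\pstar$.

\section{Technical Overview}\label{sec:overview}

This section explains the choice of potential. The proof does not depend on it.

\paragraph{A warmup.} The authors of~\cite{HQYZ24} isolate one difficulty in a toy problem: for a simple random walk $(X_t)$ and a bounded stopping time $\tau$, show that $\E|X_\tau|=O(\E[\sqrt\tau])$. Applying Jensen's inequality at time $\tau$ gives only $\sqrt{\E[\tau]}$, which can be far larger. The remedy is to apply it at every step, to the quantity $\Phi_t=\sqrt{X_t^2+t}$. Since $\Phi_{t-1}^2\ge t-1$ and the square root is concave,
\[
\E_t[\Phi_t]-\Phi_{t-1}\le\sqrt{\Phi_{t-1}^2+2}-\Phi_{t-1}\le\sqrt{t+1}-\sqrt{t-1}\le 2\left(\sqrt t-\sqrt{t-1}\right).
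\]
Thus $\Phi_t-2\sqrt t$ is a supermartingale, and $\E|X_\tau|\le 2\,\E[\sqrt\tau]$.

\paragraph{The competitor's mistakes as a clock.} The truthful forecaster's penalty is controlled by martingales $M_t$ whose increments are bounded multiples of $x_t-\pstar_t$. Whatever the competitor predicts, its chance of a mistake is at least the variance of such an increment. So $N_t$ can take the place of $t$, and the potential becomes $\sqrt{M_t^2+N_t}$. The calculation above carries over once $N_t\ge1$. Before the first mistake we use the triangle inequality instead. This costs only a constant factor, because the mean absolute deviation of a Bernoulli variable is twice its variance, and it is why no additive term appears.

\section{Upper Bound the Truthful Penalty by the Competitor's Mistakes}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every distribution $\D$ and every competitor $\A$, $\err(\D,\Atruthful(\D))\le 6\,\E[\sqrt{N_T}]$.
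\end{theorem}

The theorem follows from the next lemma, which we prove in Section~\ref{sec:potential}.

\begin{lemma}\label{lemma:potential}
For each $t$, let $w_t\in[-1,1]$ be a function of $x_{1:(t-1)}$, and let $M_t:=\sum_{s=1}^t w_s(x_s-\pstar_s)$. Then $\E|M_T|\le 3\,\E[\sqrt{N_T}]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $y\in\{0,1\}^T$. Every $f\in\F$ satisfies $f(v)=f(0)+\int_0^1 f'(u)\,\ind{u<v}\,du$, with $|f(0)|\le1$ and $|f'|\le1$ almost everywhere. Hence
\begin{equation}\label{eq:threshold}
\sup_{f\in\F}\sum_{t=1}^T y_t f(\pstar_t)(x_t-\pstar_t)
\le \left|\sum_{t=1}^T y_t(x_t-\pstar_t)\right|
+\int_0^1\left|\sum_{t=1}^T y_t\,\ind{u<\pstar_t}(x_t-\pstar_t)\right|du .
\end{equation}
Apply Lemma~\ref{lemma:potential} with $w_t=y_t$ and, for each fixed $u$, with $w_t=y_t\,\ind{u<\pstar_t}$. It shows that each of the two terms on the right has expectation at most $3\,\E[\sqrt{N_T}]$ over $x\sim\D$. Averaging over $y$ finishes the proof.
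\end{proof}

\subsection{Lemma~\ref{lemma:potential} and the Potential Function}\label{sec:potential}

\begin{proof}[Proof of Lemma~\ref{lemma:potential}]
Let $\Phi_t:=\sqrt{M_t^2+N_t}$. Fix $t$ and condition on $x_{1:(t-1)}$. This determines $p_t$, $\pstar_t$, $w_t$, $M_{t-1}$ and $n:=N_{t-1}$. Let $q$ be the conditional probability of a mistake at step $t$. At least one of the outcomes $0$ and $1$ is at distance $1/2$ or more from $p_t$, so
\begin{equation}\label{eq:q}
q\ge\min\{\pstar_t,1-\pstar_t\}\ge\pstar_t(1-\pstar_t).
\end{equation}
The increment $\xi:=w_t(x_t-\pstar_t)$ therefore satisfies
\[
\E_t[\xi]=0,\qquad \E_t[\xi^2]\le\pstar_t(1-\pstar_t)\le q,\qquad \E_t|\xi|\le2\pstar_t(1-\pstar_t)\le 2q.
\]
We claim that
\begin{equation}\label{eq:drift}
\E_t[\Phi_t]-\Phi_{t-1}\le 3q\left(\sqrt{n+1}-\sqrt n\right).
\end{equation}
\begin{itemize}
\item If $n=0$, then $\Phi_{t-1}=|M_{t-1}|$, so $\Phi_t\le|M_t|+\sqrt{N_t}\le\Phi_{t-1}+|\xi|+\sqrt{N_t}$. Taking expectations gives $\E_t[\Phi_t]\le\Phi_{t-1}+2q+q$, which is~\eqref{eq:drift}.
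\item If $n\ge1$, we use $\E_t[\Phi_t^2]=\Phi_{t-1}^2+\E_t[\xi^2]+q\le\Phi_{t-1}^2+2q$. By Jensen's inequality,
\[
\E_t[\Phi_t]\le\sqrt{\Phi_{t-1}^2+2q}\le\Phi_{t-1}+\frac{q}{\Phi_{t-1}}\le\Phi_{t-1}+\frac{q}{\sqrt n}.
\]
This gives~\eqref{eq:drift}, because $\sqrt{n+1}-\sqrt n=1/(\sqrt{n+1}+\sqrt n)\ge 1/(3\sqrt n)$.
\end{itemize}
The right-hand side of~\eqref{eq:drift} equals $3\,\E_t[\sqrt{N_t}-\sqrt{N_{t-1}}]$. Take expectations and sum over $t$. Since $\Phi_0=N_0=0$, we get $\E|M_T|\le\E[\Phi_T]\le3\,\E[\sqrt{N_T}]$.
\end{proof}

\section{Lower Bound the Competitor's Penalty}\label{sec:lower}

\begin{theorem}\label{thm:lower}
All $x\in\{0,1\}^T$ and $p\in[0,1]^T$ satisfy $\SSCE(x,p)\ge\sqrt{N_T}/7$.
\end{theorem}

\begin{proof}
Let $d:=x-p$ and $\sigma:=\|d\|_2$. Each mistake contributes at least $1/4$ to $\sigma^2$, so $\sigma\ge\sqrt{N_T}/2$. The constants $\pm1$ belong to $\F$, and $y$ and $\vec 1-y$ have the same law. Hence
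\[
2\,\SSCE(x,p)\ge\E_y\left[|\langle y,d\rangle|+|\langle\vec 1-y,d\rangle|\right]\ge\E_y|Z|,
\qquad\text{where } Z:=\sum_{t=1}^T(2y_t-1)\,d_t.
\]
The signs $2y_t-1$ are independent and uniform, so $\E_y[Z^2]=\sigma^2$ and $\E_y[Z^4]=3\sigma^4-2\sum_t d_t^4\le3\sigma^4$. By H\"older's inequality,
\[
\sigma^2=\E_y\left[|Z|^{2/3}|Z|^{4/3}\right]\le\left(\E_y|Z|\right)^{2/3}\left(3\sigma^4\right)^{1/3}.
\]
Thus $\E_y|Z|\ge\sigma/\sqrt3$, and $\SSCE(x,p)\ge\sqrt{N_T}/(4\sqrt3)\ge\sqrt{N_T}/7$.
\end{proof}

\section{SSCE is Complete, Sound, and $(42,0)$-Truthful}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $\D$ and $\A$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
\err(\D,\Atruthful(\D))\le 6\,\E\left[\sqrt{N_T}\right]\le 42\,\err(\D,\A).
\]
Taking the infimum over $\A$ proves $(42,0)$-truthfulness.

\medskip\noindent\textbf{Completeness.} If $p=x$, every summand in Definition~\ref{def:SSCE} vanishes. Under $\D_\alpha$ the truthful forecaster predicts $\alpha\vec 1$. Since $N_T\le T$ for any competitor, Theorem~\ref{thm:upper} bounds its expected penalty by $6\sqrt T=o(T)$.

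\medskip\noindent\textbf{Soundness.} Every fixed $f\in\F$ gives $\SSCE(x,p)\ge\frac12\sum_t f(p_t)(x_t-p_t)$. For $p=\vec 1-x$, take $f(v)=1/2-v$. Each summand is then $1/2$, so $\SSCE(x,\vec 1-x)\ge T/4$. For $p=\beta\vec 1$, take $f$ to be constantly equal to the sign of $\alpha-\beta$. Then $\E_{x\sim\D_\alpha}[\SSCE(x,\beta\vec 1)]\ge|\alpha-\beta|\,T/2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The truthfulness of the SSCE comes down to the one-step inequality~\eqref{eq:drift} and a fourth moment. We close with two questions.

\paragraph{Is anything lost by bypassing the realized variance?} The original proof also expresses the optimal penalty, up to constants, in terms of the realized variance. Theorem~\ref{thm:main} does not need this description, but Appendix~\ref{app:variance} recovers it by one more telescoping sum.

\paragraph{What is the best constant?} We have not optimized the factor $42$. It cannot be lowered below $2$. Indeed, for $T=1$ we have $\SSCE(x,p)=|x_1-p_1|/2$. If $x_1\sim\Bern(\varepsilon)$, the truthful forecaster pays $\varepsilon(1-\varepsilon)$, while predicting $0$ costs $\varepsilon/2$. The ratio tends to $2$ as $\varepsilon\to0$. We do not know the optimal factor.

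\appendix

\section{Recover the Realized Variance Bounds}\label{app:variance}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It reproves Theorems~5.7 and~6.5 of~\cite{HQYZ24}. Let $v_t:=\pstar_t(1-\pstar_t)$, $V_t:=\sum_{s=1}^t v_s$, and $\gamma(z):=\min\{z,\sqrt z\}$.

\begin{proposition}\label{prop:variance}
For every distribution $\D$,
\[
\tfrac1{42}\,\E[\gamma(V_T)]\le\OPT(\D)\le\err(\D,\Atruthful(\D))\le72\,\E[\gamma(V_T)].
\]
\end{proposition}

\begin{proof}
Let $g(z):=\sqrt{1+z}-1=z/(\sqrt{1+z}+1)$, so that $\gamma/3\le g\le\gamma$ on $[0,\infty)$. Let $\Psi_t:=g(V_t+N_t)$, and define $n$ and $q$ as in the proof of Lemma~\ref{lemma:potential}. Then $\Psi_0=0$, and concavity of $g$ gives
\begin{equation}\label{eq:psi}
\E_t[\Psi_t]-\Psi_{t-1}\le\frac{v_t+q}{2\sqrt{1+V_{t-1}+n}}.
\end{equation}

For any competitor, $v_t\le q$ by~\eqref{eq:q}. The right-hand side of~\eqref{eq:psi} is therefore at most $q/\sqrt{n+1}\le2q(\sqrt{n+1}-\sqrt n)$. Summing over $t$ gives $\E[g(V_T)]\le\E[\Psi_T]\le2\,\E[\sqrt{N_T}]$. By Theorem~\ref{thm:lower}, $\E[\gamma(V_T)]\le42\,\err(\D,\A)$, which proves the first inequality. The second holds by definition.

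For the third, take the competitor $p_t=\ind{\pstar_t\ge1/2}$, for which $q=\min\{\pstar_t,1-\pstar_t\}\le2v_t$. Since $v_t\le1/4$, the right-hand side of~\eqref{eq:psi} is at most
\[
\frac{3v_t}{2\sqrt{1+V_{t-1}}}\le\frac{4v_t}{\sqrt{1+V_t}+\sqrt{1+V_{t-1}}}=4\left(g(V_t)-g(V_{t-1})\right).
\]
Summing over $t$ gives $\E[g(N_T)]\le\E[\Psi_T]\le4\,\E[g(V_T)]$. As $N_T$ is an integer, $\sqrt{N_T}=\gamma(N_T)\le3g(N_T)$. Hence $\E[\sqrt{N_T}]\le12\,\E[\gamma(V_T)]$, and Theorem~\ref{thm:upper} gives the claim.
\end{proof}

\end{document}
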